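# Tight Guarantees for Multi-unit Prophet Inequalities over Every Matroid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Ma and Zhang (2022) determined the best fraction $\gamma_k^*$ of the LP relaxation that an online policy can guarantee with $k$ units of one resource. Their result extends to several resources when the capacities are separate. We prove that the same constant holds when the capacities are coupled by an arbitrary matroid, so that each set of resources can serve at most $k$ times its rank. For every $k$, every matroid and every known arrival order, a deterministic polynomial-time posted-price policy earns a $\gamma_k^*$ fraction of the LP value, and this is tight. In particular, every $k$-fold matroid union has a prophet inequality and an online contention resolution scheme with guarantee $\gamma_k^*\ge 1-1/\sqrt{k+3}$. The bounds in the literature for this class are $1/2$ and $1-O(\sqrt{\log k/k})$. The proof gives each query a position on a common clock of length $k$, which allows the single-resource Poisson analysis to be applied without loss.

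## 1 Introduction

In online resource allocation, a decision-maker commits capacity to queries before seeing later demand. The resources are often not independent of one another. For example, clinics with separate daily limits may also share a limit on staff. We ask whether such sharing weakens the guarantees that are available for one resource. Three formulations are relevant.

**$k$-unit prophet inequalities.** Independent rewards are revealed in sequence, and at most $k$ can be accepted (Krengel and Sucheston 1978, Hajiaghayi et al. 2007). Alaei (2014) proved a guarantee of $1-1/\sqrt{k+3}$ relative to the LP relaxation. Jiang et al. (2022) found the tight LP-relative guarantee $\gamma_k^*$.

**$k$-fold matroid unions.** Each query is an element of a matroid $M$, and the accepted set must be a union of $k$ independent sets. For instance, the accepted edges of a graph may have to form $k$ forests. The $k$-unit problem is the case where $M$ has rank one. Alon et al. (2025) proved a guarantee of $1-O(\sqrt{\log k/k})$ for general $M$ and asked whether the logarithm can be removed.

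**Online matching with shared capacity.** Each query has a reward for each resource and can be assigned to one of them. The resources form a matroid, and a set of resources can serve at most $k$ times its rank. This problem contains the previous two. For the free matroid it is the online matching problem of Alaei et al. (2012), with $k$ units per resource.

### 1.1 Scope of this Paper

We work with the third formulation. Reward distributions are known and independent across queries, while the rewards of one query may be arbitrarily correlated. Guarantees are ratios to the LP relaxation, so they also hold against a prophet who sees all rewards.

The arrival order is arbitrary but known in advance, and our policy uses this knowledge. The single-resource procedure of Jiang et al. (2022) does not need it, and the bound of Alon et al. (2025) holds even against an almighty adversary. We make no claim for those adversaries, and we do not treat knapsack sizes.

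### 1.2 Contribution of this Paper

**Tight guarantee for every matroid.** Theorem 1 extends the $k$-unit theorem of Jiang et al. (2022) from separate capacities to arbitrary matroids with no loss in the constant. It therefore gives the exact LP-relative guarantee for $k$-fold matroid unions, for every $k$. Table 1 compares it with the bound $1/2$ that holds for all matroids (Kleinberg and Weinberg 2012, Lee and Singla 2018). Since $\gamma_k^*\ge 1-1/\sqrt{k+3}$, the theorem also answers the question of Alon et al. (2025) for a known order.

*Table 1. Guarantees for $k$-fold unions of an arbitrary matroid. The numerical values of $\gamma_k^*$ were computed by Jiang et al. (2022).*

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| General matroid bound | 0.5 | 0.5 | 0.5 | 0.5 | 0.5 | 0.5 | 0.5 | 0.5 |
| Theorem 1 (tight) | 0.5 | 0.6148 | 0.6741 | 0.7120 | 0.7389 | 0.7593 | 0.7754 | 0.7887 |

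**Contention resolution at every load.** Theorem 2 gives the corresponding online contention resolution scheme (OCRS). It also covers systems in which expected demand is any fixed multiple of capacity. At every such load, the tight guarantee is the same for all matroids of positive rank.

**Significance of LP-relative tightness.** A larger ratio may be possible against the prophet itself, but for $k=2$ there is little room. Proposition 1 of Jiang et al. (2022) bounds that ratio by $0.6269$ already in rank one, while we obtain about $0.6148$ for every matroid.

### 1.3 Roadmap

Section 2 defines the problems and describes the techniques. Section 3 constructs the policy and proves its guarantee. Section 4 gives two extensions, and Section 5 concludes. The remaining proofs are in the Appendix.

## 2 Problem Formulations, New Techniques for Matroid Unions

### 2.1 Problem Formulation for Online Matching with Shared Capacity

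The resources are $E=\{1,\dots,m\}$, and $\rho$ is the rank function of a matroid on $E$. Fix an integer $k\ge1$. Queries $t=1,\dots,T$ arrive in this order. Query $t$ reveals a reward vector $\tilde{\mathbf r}_t\in\mathbb R_+^m$, drawn independently from a known distribution with finite support. It is then irrevocably rejected or assigned to one resource $j$, earning $\tilde r_{tj}$. The numbers $L_j$ of queries assigned to the resources must satisfy
$$\sum_{j\in S}L_j\le k\rho(S)\qquad\forall S\subseteq E.\tag{1}$$
If query $t$ can use only resource $t$, then (1) says that the accepted set is a union of $k$ independent sets (Edmonds 1965).

The LP relaxation of an instance $\mathcal H$ is
$$\begin{aligned}\mathrm{UP}(\mathcal H)=\max\ &\sum_{t,j}\mathbb E[\tilde r_{tj}\,x_{tj}(\tilde{\mathbf r}_t)]\\ \text{s.t. }&\sum_t\sum_{j\in S}\mathbb E[x_{tj}(\tilde{\mathbf r}_t)]\le k\rho(S)\quad\forall S\subseteq E,\\ &\sum_jx_{tj}(\mathbf r)\le1,\quad x_{tj}(\mathbf r)\ge0\quad\forall t,j,\mathbf r.\end{aligned}$$
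The prophet's conditional assignment probabilities are feasible, so $\mathrm{UP}(\mathcal H)$ is at least the prophet's expected reward.

### 2.2 The OCRS Problem and the Single-resource Constant

For $\lambda>0$, we say that $\mathbf p=(p_{tj})\ge0$ has *load* $\lambda$ if
$$\sum_jp_{tj}\le1\quad\forall t,\qquad\sum_t\sum_{j\in S}p_{tj}\le\lambda\rho(S)\quad\forall S\subseteq E.\tag{2}$$

**Definition 1 (Matroid Union OCRS Problem).** A vector $\mathbf p$ of load $\lambda$ is given. Each query $t$ independently requests at most one resource, and requests $j$ with probability $p_{tj}$. Requests are served or rejected online subject to (1). A scheme has *guarantee* $\gamma$ if, for all $t$ and $j$, query $t$ requests $j$ and is served with probability at least $\gamma p_{tj}$.

Let $\gamma^*_{k,\lambda}$ be the largest guarantee attainable on all inputs with $m=1$ and $\rho(E)=1$. Put $\gamma_k^*=\gamma^*_{k,k}$. Jiang et al. (2022, Theorem 2) characterize $\gamma_k^*$ through an ODE for Poisson arrivals. We need only the following properties of their Poisson limit. Appendix A.1 proves them for every $\lambda$.

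**Lemma 1.** *There are nondecreasing Lipschitz functions $y_1,\dots,y_k:[0,\lambda]\to[0,1]$ with $y_l(0)=0$ and the following property. For all $0\le u\le u'\le\lambda$, the increments $\delta_l=y_l(u')-y_l(u)$ satisfy*
$$\sum_{v=1}^l\delta_v\le(u'-u)(1-y_l(u))\quad(l=1,\dots,k),\qquad\sum_{v=1}^k\delta_v\ge\gamma^*_{k,\lambda}(u'-u).\tag{3}$$

Here $y_l(u)$ is the probability that a single resource has used at least $l$ units by time $u$.

Our policy takes as input a vector $\mathbf p$ of load $\lambda$ and numbers $r_{tj}\ge0$ such that
$$\mathbb E\Big[\max_j(\tilde r_{tj}-c_j)^+\Big]\ge\sum_jp_{tj}(r_{tj}-c_j)^+\qquad\forall t,\ \forall\mathbf c\in\mathbb R_+^m.\tag{4}$$
An optimal LP solution $x$ supplies such an input with $\lambda=k$. Set $p_{tj}=\mathbb E[x_{tj}]$ and $r_{tj}=\mathbb E[\tilde r_{tj}x_{tj}]/p_{tj}$, with $0/0=0$. The left side of (4) is at least $\sum_j\mathbb E[x_{tj}(\tilde r_{tj}-c_j)^+]$, so Jensen's inequality gives (4). For this input, $\sum_{t,j}p_{tj}r_{tj}=\mathrm{UP}(\mathcal H)$.

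### 2.3 New Techniques for Matroid Unions

With one resource, the queries occupy consecutive intervals of $[0,k]$ whose lengths are their probabilities, and (3) applies to each interval. In a matroid, a query draws on many overlapping constraints that fill at different speeds, so it has no evident position in time. We proceed in three steps.

1. We scan the queries backwards and give each one a few subintervals of $[0,k]$. We call this assignment the *clock*. Greedy placement can overshoot $k$. To prevent this, we split the matroid into a restriction and a contraction, at most $m-1$ times.
2. A second backward scan, with the same splits, computes prices for each of the $k$ independent sets.
3. A rank inequality bounds the base prices at each clock position by the surplus placed at lower positions. With one resource, this is the familiar relation between a marginal price and future surplus. Integrating the inequality against the functions $y_l$ gives the guarantee.

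**Comparison to Jiang et al. (2022).** The constant and the Poisson limit behind Lemma 1 are theirs. They build on the Magician of Alaei (2014), and the same values arose for Poisson arrivals in Wang et al. (2018). Their scheme tracks the distribution of a single counter and handles several resources by random routing. Routing does not decouple the constraints (1), and the steps above replace it.

**Comparison to Garg et al. (2021).** The *push* operation below is their local-ratio update for streaming matroid intersection. An element receives the threshold at which it is spanned, plus a gain. We apply this update in reverse time to both probabilities and rewards, and compare the two outcomes.

**Comparison to matroid prophet inequalities.** Pricing by the loss in a weighted-rank potential goes back to Kleinberg and Weinberg (2012). Replacing a matroid by a direct sum of minors is the basis of the OCRS of Feldman et al. (2016), and of Alon et al. (2025). Those decompositions hold over the whole horizon. Each of our splits constrains only the queries up to a certain time.

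### 2.4 Further Related Work

**Prophet inequalities.** Dütting and Kleinberg (2015) extend the ratio $1/2$ to polymatroids. Kalantarzadeh and Pashkovich (2026) and Abdi et al. (2026) obtain $1/2$ for matroids using fixed thresholds on minors, the latter against an almighty adversary.

**Contention resolution.** Chekuri et al. (2024) extend the offline contention resolution guarantee of uniform matroids to $k$-fold unions. Theorem 2 is an online counterpart. Aminian et al. (2026) study schemes whose output distribution does not depend on the order, and find the best such guarantee for $k$ units. Our passage from rewards to an OCRS uses the duality argument of Lee and Singla (2018).

## 3 Prophet Inequalities for $k$-fold Matroid Unions

### 3.1 Stacks of Matroids

We identify a matroid on $E$ with its rank function $\mu$, and write $\mu(j)=\mu(\{j\})$ and $S+j=S\cup\{j\}$. A set $S$ *spans* $j$ if $\mu(S+j)=\mu(S)$, and $j$ is a *loop* if $\mu(j)=0$. For $j\in E$ and $F\subseteq E$, define
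$$(\mu/j)(S)=\mu(S+j)-\mu(j),\qquad\mu^F(S)=\mu(S\cap F)+\mu(S\cup F)-\mu(F).$$
Both are matroids on $E$. The first contracts $j$ and keeps it as a loop. The second is the direct sum of the restriction to $F$ and the contraction of $F$. Note that $\mu^\emptyset=\mu$.

Write $\nu\preceq\mu$ if $\mu-\nu$ is a nondecreasing set function. This is the usual quotient order, and it is transitive. Its basic properties are checked in Appendix A.2.

**Lemma 2.**

*(a) We have $\mu/j\preceq\mu$. If $\nu\preceq\mu$, then $\nu/j\preceq\mu/j$ and $\nu^F\preceq\mu^F$.*

*(b) If $\nu\preceq\mu$, then $\nu\le\mu$, and every set that spans $j$ in $\mu$ spans $j$ in $\nu$.*

*(c) We have $\mu^F\le\mu$ and $\mu^F(E)=\mu(E)$.*

A *stack of height $H$* is a family $(\mu_s)_{0\le s<H}$ of matroids with $\mu_s\preceq\mu_{s'}$ for $s\le s'$. We require it to be piecewise constant, with finitely many pieces of the form $[a,b)$. By Lemma 2(b), the heights at which a given set spans $j$ form an initial interval. In particular, $j$ is a loop exactly on an interval $[0,\theta)$. We call $\theta$ the *level* of $j$.

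By Lemma 2(a), the following operations turn a stack into a stack.

- **Push $z$ on $j$**, where $j$ has level $\theta$ and $0\le z\le H-\theta$. Replace $\mu_s$ by $\mu_s/j$ for all $s<\theta+z$. Contracting a loop has no effect, so only the heights in $[\theta,\theta+z)$ change.
- **Split along $F$.** Replace every $\mu_s$ by $\mu_s^F$.

Fix a sequence $(j_i,F_i)_{i=1}^n$. A *run* along this sequence starts from the stack with $\mu_s=\rho$ for all $s$. Step $i$ records the level $\theta_i$ of $j_i$, pushes some amount $z_i$ on $j_i$, and then splits along $F_i$.

The key inequality compares two runs. Its proof is in Appendix A.3.

**Lemma 3.** *Consider two runs along the same sequence. The first has height $\lambda$, levels $a_i$ and amounts $p_i$. The second has height $H$, levels $\theta_i$ and amounts $z_i$. Then, for every $\sigma\in[0,\lambda)$,*
$$\sum_{i:\ a_i\le\sigma<a_i+p_i}\theta_i\ \le\sum_{i:\ a_i+p_i\le\sigma}z_i.\tag{5}$$

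### 3.2 Constructing the Clock

We now divide the probabilities $p_{tj}$ into *pieces* and push all of them onto a stack of height $\lambda$, starting with the last query. Let $q_j$ be the probability mass of resource $j$ that has not yet been pushed, and let $q(S)=\sum_{j\in S}q_j$. We maintain the invariant
$$q(S)\le\int_0^\lambda\mu_\sigma(S)\,d\sigma\qquad\forall S\subseteq E,\tag{6}$$
which holds initially by (2).

**Algorithm 1 (Clock).** Start from the constant stack $\rho$ of height $\lambda$. For $i=1,2,\dots$, while some mass remains:

1. Choose a pair $(t_i,j_i)$ with remaining mass $w>0$ and with $t_i$ as large as possible. Let $a_i$ be the level of $j_i$.
2. Let $p_i$ be the largest amount in $[0,w]$ whose push on $j_i$ preserves (6). Push it, and deduct it from the mass of the pair.
3. If $p_i=w$, set $F_i=\emptyset$. Otherwise, let $F_i$ be a set for which (6) is now an equality and would have failed under any larger push. Split along $F_i$.

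**Lemma 4.** *Algorithm 1 is well defined and stops after $n\le mT+m-1$ steps. Its output satisfies $t_1\ge\dots\ge t_n$ and $a_i+p_i\le\lambda$ for all $i$. The pieces of each pair $(t,j)$ have total mass $p_{tj}$.*

The proof is in Appendix A.4. Pieces of mass zero are allowed.

**Example 1.** Let $\lambda=1$, and take the uniform matroid of rank two on three resources. Suppose the backward scan meets resources $1,2,3$ with masses $\frac12,\frac12,1$. Without splits, resources 1 and 2 both occupy $[0,\frac12)$ and span resource 3 there. Resource 3 would then need the interval $[\frac12,\frac32)$. Algorithm 1 instead splits along $\{3\}$ before it pushes any mass of resource 2. The three intervals become $[0,\frac12)$, $[\frac12,1)$ and $[0,1)$.

### 3.3 Algorithm and Interpretation

The policy builds $k$ independent sets $A_1,\dots,A_k$ and keeps one *price stack* for each. Write $r_i=r_{t_ij_i}$. Choose $H$ strictly larger than every possible reward and every $r_{tj}$. Let $N_t$ be the number of pieces with $t_i>t$, so that $N_0=n$ and $N_T=0$.

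**Algorithm 2 (Posted prices).**

*Pre-processing.* Perform $k$ simultaneous runs of height $H$ along the sequence $(j_i,F_i)$ from Algorithm 1. For $i=1,\dots,n$:

1. Let $\theta_{l,i}$ be the level of $j_i$ in stack $l$. Set $g_{k+1,i}=0$ and
$$g_{l,i}=\max_{l\le v\le k}(r_i-\theta_{v,i})^+,\qquad z_{l,i}=p_i(g_{l,i}-g_{l+1,i})\qquad(l=1,\dots,k).\tag{7}$$
2. In each stack $l$, push $z_{l,i}$ on $j_i$ and split along $F_i$. Call the result $(\mu^i_{l,s})_{0\le s<H}$, with $\mu^0_{l,s}=\rho$.

*Online phase.* Start with $A_1=\dots=A_k=\emptyset$. For $t=1,\dots,T$:

3. Give resource $j$ the price $c_j=\min_lc_{lj}$, where
$$c_{lj}=\int_0^H\mathbf 1\big[A_l\text{ spans }j\text{ in }\mu^{N_t}_{l,s}\big]\,ds.\tag{8}$$
4. If $\max_j(\tilde r_{tj}-c_j)>0$, assign query $t$ to a maximizer $j$, and add $j$ to a set $A_l$ with $c_{lj}=c_j$. Otherwise reject the query.

**Remarks about Algorithm 2.**

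1. All pushes are legal. Clearly $z_{l,i}\ge0$. If $z_{l,i}>0$, then $g_{l,i}>g_{l+1,i}$. Since $p_i\le1$, this gives
$$g_{l,i}=r_i-\theta_{l,i}\qquad\text{and}\qquad\theta_{l,i}+z_{l,i}\le r_i<H.\tag{9}$$
2. With one resource, (7) is the usual dynamic program for the marginal values of the $k$ units.
3. The policy never computes $\gamma^*_{k,\lambda}$ or the functions $y_l$. They appear only in the analysis.

The next lemma is proved by a potential argument in Appendix A.5.

**Lemma 5.** *Under (2) and (4), Algorithm 2 always satisfies (1), and its expected reward is at least $\sum_{l,i}z_{l,i}$.*

### 3.4 Proof of Guarantee and Tightness

**Proposition 1.** *Under (2) and (4), the expected reward of Algorithm 2 is at least $\gamma^*_{k,\lambda}\sum_{t,j}p_{tj}r_{tj}$.*

*Proof.* The clock was built backwards, so we read position $\sigma$ as time $\lambda-\sigma$. Put
$$u_i=\lambda-a_i-p_i,\qquad\delta_{l,i}=y_l(u_i+p_i)-y_l(u_i).$$
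By Lemma 4, $[u_i,u_i+p_i]\subseteq[0,\lambda]$.

Apply Lemma 3 to the clock and price stack $l$. Multiply (5) by $y_l'(\lambda-\sigma)$, which exists and is nonnegative almost everywhere, and integrate over $\sigma\in[0,\lambda)$. Since $y_l$ is Lipschitz and $y_l(0)=0$, we obtain
$$\sum_i\theta_{l,i}\,\delta_{l,i}\le\sum_iz_{l,i}\,y_l(u_i).\tag{10}$$

Now fix a piece $i$. Summation by parts and the first inequality of (3) give
$$\sum_l\delta_{l,i}\,g_{l,i}=\sum_l(g_{l,i}-g_{l+1,i})\sum_{v\le l}\delta_{v,i}\le\sum_lz_{l,i}\,(1-y_l(u_i)).$$
We have $r_i\le\theta_{l,i}+g_{l,i}$ for each $l$. The second inequality of (3) therefore yields
$$\gamma^*_{k,\lambda}\,p_ir_i\le\sum_l\delta_{l,i}\,r_i\le\sum_l\theta_{l,i}\,\delta_{l,i}+\sum_lz_{l,i}\,(1-y_l(u_i)).$$
Summing over $i$ and using (10) gives $\gamma^*_{k,\lambda}\sum_ip_ir_i\le\sum_{l,i}z_{l,i}$. Finally, $\sum_ip_ir_i=\sum_{t,j}p_{tj}r_{tj}$ by Lemma 4, and Lemma 5 completes the proof. ∎

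Our main results follow. The remaining details are in Appendix A.6.

**Theorem 1.** *For every matroid, every $k\ge1$ and every instance $\mathcal H$, there is a deterministic posted-price policy that satisfies (1) and has expected reward at least $\gamma_k^*\cdot\mathrm{UP}(\mathcal H)$. Given a rank oracle and rational data, it runs in time polynomial in $k$ and the input size. For each fixed matroid of positive rank, no larger constant holds on all instances.*

**Theorem 2.** *For every matroid, every $k\ge1$ and every $\lambda>0$, each input to the Matroid Union OCRS Problem admits a scheme with guarantee $\gamma^*_{k,\lambda}$. For each fixed matroid of positive rank, no larger guarantee holds on all inputs.*

Theorem 2 is an existence statement. The running time in Theorem 1 does not rely on it.

## 4 Extensions

### 4.1 Pools with Different Numbers of Units

Suppose the resources are partitioned into pools. Pool $b$ has its own matroid and its own multiplier $k_b$ in (1) and in the LP.

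**Corollary 1.** *There is a policy that earns at least a $\min_b\gamma^*_{k_b}$ fraction of the LP value.*

*Proof.* We use the standard random routing, as in Jiang et al. (2022). Solve the LP and route query $t$ to resource $j$ with probability $x_{tj}(\tilde{\mathbf r}_t)$. Set its rewards for all other resources to zero. Each pool then faces independent queries, and these satisfy (4) with the LP values $p_{tj},r_{tj}$ by Jensen's inequality. Algorithm 2 never makes an assignment of reward zero, so at most one pool serves each query. Apply Proposition 1 in each pool and sum. ∎

Pools of one resource recover the online matching guarantee of Jiang et al. (2022).

### 4.2 Polymatroid Capacities

**Corollary 2.** *The guarantee $\gamma_k^*$ remains valid if $\rho$ in (1) and in the LP is replaced by any integer-valued, nondecreasing submodular function $f$ with $f(\emptyset)=0$.*

*Proof.* Replace each resource $j$ by $f(\{j\})$ copies with the same rewards, and let $\hat S$ be the set of copies of $S$. The function $\hat\rho(X)=\min_S\{f(S)+|X\setminus\hat S|\}$ is a matroid rank function (Helgason 1974). Since $\hat\rho(\hat S)\le f(S)$, assignments feasible for $k\hat\rho$ are feasible for $kf$.

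Spread an optimal LP solution evenly over the copies. Each copy receives mass at most $k$. So a set $X$ receives at most $kf(S)+k|X\setminus\hat S|$ for every $S$, and the spread solution is feasible for $k\hat\rho$. Theorem 1 now applies. ∎

This covers any hierarchy of nested capacity limits that are multiples of $k$, whatever its depth.

## 5 Concluding Remarks

When the arrival order is known, sharing capacity through a matroid does not lower the tight LP-relative guarantee. For every $k$ and every load, the single resource is the worst case. Both of our backward scans use the order, and we do not know whether $\gamma_k^*$ is attainable for all matroids without it. We also leave open whether the knapsack guarantee $1/(3+e^{-2})$ of Jiang et al. (2022) extends to shared capacity.

## Appendix: Proofs of Lemmas and Theorems

### A.1 Proof of Lemma 1

For an integer $N\ge\lambda$, consider one resource and $N$ queries, each active with probability $h=\lambda/N$. Take a scheme with guarantee $\gamma^*_{k,\lambda}$. Let $y^N_l(th)$ be the probability that at least $l$ of the first $t$ queries are served, and interpolate linearly between these points.

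The increment $y_v^N(th)-y_v^N((t-1)h)$ is the probability that $t$ is the $v$-th query served. It lies in $[0,h]$, so $y_v^N$ is nondecreasing and 1-Lipschitz.

The sum of these increments over $v\le l$ is the probability that $t$ is served after fewer than $l$ earlier services. Query $t$ is active independently of the past, so this sum is at most $h(1-y^N_l((t-1)h))$. For $l=k$, the sum is the probability that $t$ is served, which is at least $\gamma^*_{k,\lambda}h$.

Summing over consecutive $t$ and using monotonicity gives (3) whenever $u$ and $u'$ are multiples of $h$. By the Arzelà–Ascoli theorem, a subsequence of $(y_1^N,\dots,y_k^N)$ converges uniformly. Its limit satisfies (3) for all $u\le u'$. ∎

### A.2 Proof of Lemma 2

(a) The function $(\mu-\mu/j)(S)=\mu(j)-[\mu(S+j)-\mu(S)]$ is nondecreasing by submodularity. If $d=\mu-\nu$ is nondecreasing, then so are $S\mapsto d(S+j)-d(j)$ and $S\mapsto d(S\cap F)+d(S\cup F)-d(F)$.

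(b) Since $d(\emptyset)=0$, we have $d\ge0$. Moreover, $0\le\nu(S+j)-\nu(S)\le\mu(S+j)-\mu(S)$.

(c) The inequality is submodularity of $\mu$. The equality follows by substituting $S=E$. ∎

### A.3 Proof of Lemma 3

For $C\subseteq\{1,\dots,n\}$, define $\rho_{C,0}=\rho$ and
$$\rho_{C,i}=\begin{cases}(\rho_{C,i-1}/j_i)^{F_i},&i\in C,\\ (\rho_{C,i-1})^{F_i},&i\notin C.\end{cases}$$
By Lemma 2(a) and induction on $i$, if $C\subseteq C'$ then $\rho_{C',i}\preceq\rho_{C,i}$. Hence
$$\chi_i(C):=\rho_{C,i-1}(j_i)\in\{0,1\}$$
is nonincreasing in $C$.

A split preserves the rank of $E$, and contracting $j_i$ lowers it by $\chi_i(C)$. Therefore
$$\sum_{i\in C}\chi_i(C)=\rho(E)-\rho_{C,n}(E),$$
and this quantity is nondecreasing in $C$. For any $C$ and $D$, the two monotonicity properties give
$$\sum_{i\in C}\chi_i(C)\le\sum_{i\in C\cup D}\chi_i(C\cup D)\le\sum_{i\in C}\chi_i(C)\chi_i(D)+\sum_{i\in D\setminus C}\chi_i(D).$$
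Rearranging,
$$\sum_{i\in C}\chi_i(C)\,(1-\chi_i(D))\le\sum_{i\in D\setminus C}\chi_i(D).\tag{11}$$

Fix $s\in[0,H)$, and take $C=\{i:\sigma<a_i+p_i\}$ and $D=\{i:s<\theta_i+z_i\}$. After step $i$, the first run has the matroid $\rho_{C,i}$ at height $\sigma$, and the second run has $\rho_{D,i}$ at height $s$. By the definition of level, $\chi_i(C)=\mathbf 1[\sigma\ge a_i]$ and $\chi_i(D)=\mathbf 1[s\ge\theta_i]$. Thus (11) reads
$$\sum_{i:\ a_i\le\sigma<a_i+p_i}\mathbf 1[s<\theta_i]\le\sum_{i:\ a_i+p_i\le\sigma}\mathbf 1[\theta_i\le s<\theta_i+z_i].$$
Integrating over $s\in[0,H)$ gives (5). ∎

### A.4 Proof of Lemma 4

*Each step is well defined.* Assume (6) holds before step $i$, and write $j=j_i$ and $a=a_i$. Taking $S=\{j\}$ in (6) gives $w\le q_j\le\lambda-a$. So every push of an amount $\varepsilon\in[0,w]$ is legal, and in particular $a_i+p_i\le\lambda$.

For $\sigma\ge a$ we have $\mu_\sigma(j)=1$, and hence
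$$(\mu_\sigma/j)(S)=\mu_\sigma(S)-\mathbf 1[S\text{ spans }j\text{ in }\mu_\sigma].\tag{12}$$
After a push of $\varepsilon$, the slack of $S$ in (6) is therefore
$$\Delta_\varepsilon(S)=\Delta_0(S)+\varepsilon\,\mathbf 1[j\in S]-\int_a^{a+\varepsilon}\mathbf 1[S\text{ spans }j\text{ in }\mu_\sigma]\,d\sigma.\tag{13}$$
This is constant in $\varepsilon$ if $j\in S$. Otherwise it is continuous and nonincreasing.

Each set thus has a largest admissible $\varepsilon\in[0,w]$, and $p_i$ is the minimum of these finitely many values. If $p_i<w$, any set attaining the minimum is a valid choice of $F_i$. By (13), in this case $j\notin F_i$, and $F_i$ spans $j$ in some $\mu_\sigma$ in which $j$ is not a loop.

*The split preserves (6).* Let $f(S)$ be the right side of (6) after the push. The set $F=F_i$ satisfies $f(F)=q(F)$. After the split, the right side is
$$f(S\cap F)+f(S\cup F)-f(F)\ge q(S\cap F)+q(S\cup F)-q(F)=q(S).$$

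*The number of steps.* Let $\mathcal P_i$ be the partition of $E$ generated by $F_1,\dots,F_i$. We claim that after step $i$ of any run, each matroid in the stack has the form
$$\mu(S)=\sum_{X\in\mathcal P_i}\big[\rho((S\cap X)\cup K_X)-\rho(K_X)\big]\tag{14}$$
for some sets $K_X\subseteq E$. Initially $\mathcal P_0=\{E\}$ and $K_E=\emptyset$. Contracting $j\in X$ replaces $K_X$ by $K_X+j$. Splitting along $F$ replaces $X$ by the part $X\cap F$ with set $K_X$ and the part $X\setminus F$ with set $K_X\cup(X\cap F)$, discarding empty parts. This proves the claim.

If $F$ is a union of parts and $j\notin F$, then (14) gives $\mu(F+j)-\mu(F)=\mu(j)$. Such a set cannot span $j$ unless $j$ is a loop. So whenever $p_i<w$, the set $F_i$ is not a union of parts of $\mathcal P_{i-1}$, and the partition is strictly refined. This happens at most $m-1$ times. Every other step exhausts one of the at most $mT$ pairs $(t,j)$.

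The ordering of the $t_i$ and the total masses follow from the description of the algorithm. ∎

### A.5 Proof of Lemma 5

*Feasibility.* Let $\nu_i$ be obtained from $\rho$ by splitting along $F_1,\dots,F_i$, with no contractions. By (9), $\mu^i_{l,s}=\nu_i$ for all $s$ sufficiently close to $H$. By Lemma 2(c), $\nu_n\le\dots\le\nu_0=\rho$.

We show by induction that each $A_l$ is independent in $\nu_{N_t}$ after query $t$. Before query $t$, it is independent in $\nu_{N_{t-1}}$. Since $N_t\le N_{t-1}$, it is also independent in $\nu_{N_t}$.

Suppose $j$ is added to $A_l$. Then $c_{lj}<\tilde r_{tj}<H$. The heights counted in (8) form an initial interval, so $A_l$ does not span $j$ at heights near $H$, that is, in $\nu_{N_t}$. Hence $j\notin A_l$, and $A_l+j$ is independent in $\nu_{N_t}$.

At the end, all $k$ sets are independent in $\rho$. Thus $\sum_{j\in S}L_j=\sum_l|A_l\cap S|\le k\rho(S)$ for every $S$.

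*The potential.* A *state* is any $k$-tuple $\mathbf A$ of finite multisets of resources. The size $|A_l|$ counts multiplicity, while rank and span ignore it. Write $\mathbf A+_lj$ for the state with one more copy of $j$ in $A_l$. Define
$$\Phi_i(\mathbf A)=\sum_{h\le i}\sum_lz_{l,h}-\sum_l\int_0^H\big(|A_l|-\mu^i_{l,s}(A_l)\big)\,ds.$$
Define $\Psi_i$ by the same formula, using the stacks after the pushes of step $i$ but before its split. By Lemma 2(c),
$$\Phi_i\le\Psi_i.\tag{15}$$

The loss $\Phi_i(\mathbf A)-\Phi_i(\mathbf A+_lj)$ is the measure of the heights at which $A_l$ spans $j$ in stack $l$, and likewise for $\Psi_i$. In particular, the quantity (8) is the loss in $\Phi_{N_t}$. Contraction only enlarges spans, by Lemma 2(a) and (b). Hence, for all $\mathbf A$, $l$ and $j$,
$$\Psi_i(\mathbf A)-\Psi_i(\mathbf A+_lj)\ge\Phi_{i-1}(\mathbf A)-\Phi_{i-1}(\mathbf A+_lj).\tag{16}$$

*One piece.* Fix $\mathbf A$ and $i$, and put $b_l=\Phi_{i-1}(\mathbf A)-\Phi_{i-1}(\mathbf A+_lj_i)$. Before step $i$, $A_l$ spans $j_i$ in stack $l$ exactly on $[0,b_l)$, and $b_l\ge\theta_{l,i}$. Applying the identity (12) on $[\theta_{l,i},\theta_{l,i}+z_{l,i})$ gives
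$$\Psi_i(\mathbf A)-\Phi_{i-1}(\mathbf A)=\sum_l(\theta_{l,i}+z_{l,i}-b_l)^+.$$
The $l$-th term is at most $z_{l,i}$. Suppose some term is positive, and let $l$ be the first such index. Then $z_{l,i}>0$. By (7) and (9), the sum is at most
$$\sum_{v\ge l}z_{v,i}-(b_l-\theta_{l,i})=p_i(r_i-\theta_{l,i})-(b_l-\theta_{l,i})\le p_i(r_i-b_l),$$
where the last step uses $p_i\le1$. In all cases, therefore,
$$\Psi_i(\mathbf A)\le\Phi_{i-1}(\mathbf A)+p_i\max_l(r_i-b_l)^+.\tag{17}$$

*One query.* For a set $B$ of pieces of a single query and a function $\Phi$ on states, define
$$\begin{aligned}\mathcal T_B\Phi(\mathbf A)&=\Phi(\mathbf A)+\sum_{h\in B}p_h\max_l\big(r_h+\Phi(\mathbf A+_lj_h)-\Phi(\mathbf A)\big)^+\\&=\Big(1-\sum_{h\in B}p_h\Big)\Phi(\mathbf A)+\sum_{h\in B}p_h\max\Big\{\Phi(\mathbf A),\ r_h+\max_l\Phi(\mathbf A+_lj_h)\Big\}.\end{aligned}$$
By (2), $\sum_{h\in B}p_h\le1$. The second form then shows that $\mathcal T_B$ is monotone in $\Phi$.

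The pieces of query $t$ are $B_t=\{N_t+1,\dots,N_{t-1}\}$. For $i\in B_t$ and $B=\{i+1,\dots,N_{t-1}\}$, we have
$$\mathcal T_B\Phi_i\le\mathcal T_B\Psi_i\le\mathcal T_{B+i}\Phi_{i-1}.$$
The first inequality follows from (15) and monotonicity. The second follows by inserting (16) and (17) into the first form of $\mathcal T_B$. Chaining these inequalities from $i=N_{t-1}$ down to $i=N_t+1$ gives
$$\Phi_{N_{t-1}}\le\mathcal T_{B_t}\Phi_{N_t}.\tag{18}$$
This also holds when $B_t$ is empty.

*All queries.* Let $\mathbf A^t$ be the state after query $t$, and let $R_t$ be the reward earned from that query. The prices $c_j$ at time $t$ depend only on $\mathbf A^{t-1}$, which is independent of $\tilde{\mathbf r}_t$. By Step 4 of the algorithm, then (4), then (18),
$$\begin{aligned}\mathbb E\big[R_t+\Phi_{N_t}(\mathbf A^t)\mid\mathbf A^{t-1}\big]&=\Phi_{N_t}(\mathbf A^{t-1})+\mathbb E\Big[\max_j(\tilde r_{tj}-c_j)^+\ \Big|\ \mathbf A^{t-1}\Big]\\&\ge\mathcal T_{B_t}\Phi_{N_t}(\mathbf A^{t-1})\ \ge\ \Phi_{N_{t-1}}(\mathbf A^{t-1}).\end{aligned}$$
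Taking expectations and summing over $t$ gives $\mathbb E[\sum_tR_t]+\mathbb E[\Phi_0(\mathbf A^T)]\ge\Phi_n(\mathbf A^0)$. Since $\Phi_0\le0$ and $\Phi_n(\mathbf A^0)=\sum_{l,i}z_{l,i}$, the lemma follows. ∎

### A.6 Proofs of Theorems 1 and 2

*Guarantee in Theorem 1.* Apply Lemma 5 and Proposition 1 with $\lambda=k$ to the input obtained from the LP in Section 2.2.

*Guarantee in Theorem 2.* Fix $\mathbf p$. There are finitely many deterministic schemes. So the vectors of service probabilities achieved by randomized schemes form a polytope $Q$.

Suppose no point of $Q$ dominates $\gamma^*_{k,\lambda}\mathbf p$. Separating this vector from the closed convex set $Q-\mathbb R_+^{mT}$ gives weights $r_{tj}\ge0$ with
$$\max_{\mathbf w\in Q}\sum_{t,j}r_{tj}w_{tj}<\gamma^*_{k,\lambda}\sum_{t,j}r_{tj}p_{tj}.\tag{19}$$
When query $t$ requests $j$, give it reward $r_{tj}$ for $j$ and zero for every other resource. A query with no request has all rewards zero. Then (4) holds with equality. Algorithm 2 makes only assignments of positive reward, so it is a valid scheme. Proposition 1 now contradicts (19).

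*Tightness.* Take a resource $j$ with $\rho(j)=1$. Inputs in which only $j$ is requested are exactly the single-resource inputs. So Theorem 2 is tight by the definition of $\gamma^*_{k,\lambda}$.

For Theorem 1, let $\gamma>\gamma_k^*$. Some single-resource input $(p_t)$ of load $k$ admits no scheme with guarantee $\gamma$. The same separation gives weights $r_t\ge0$ under which every scheme earns less than $\gamma\sum_tp_tr_t$. Let query $t$ have reward $r_t$ for $j$ with probability $p_t$, and let all other rewards be zero. This instance has $\mathrm{UP}(\mathcal H)\ge\sum_tp_tr_t$, so no policy earns $\gamma\cdot\mathrm{UP}(\mathcal H)$.

*Running time.* A submodular function given by an oracle can be minimized in polynomial time, and an LP with a polynomial-time separation oracle can be solved in polynomial time (Grötschel et al. 1988). Separating the rank constraints is a submodular minimization, so $\mathrm{UP}(\mathcal H)$ can be solved.

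Each push creates at most one breakpoint, so each stack consists of at most $n+1$ intervals. We store each matroid in the form (14), which can be evaluated with $O(m)$ calls to the oracle for $\rho$. Levels and prices are then computable in polynomial time.

It remains to find $p_i$ and $F_i$ in Algorithm 1. For each $\varepsilon$, the slack $\Delta_\varepsilon$ is submodular, since it is an integral of rank functions minus an additive function. By (13), each $\Delta_\varepsilon(S)$ has slope $0$ or $-1$ while $a_i+\varepsilon$ moves between consecutive breakpoints. Minimize $\Delta_\varepsilon$ at the corresponding values of $\varepsilon\in[0,w]$ and at $w$.

If no minimum is negative, then $p_i=w$. Otherwise, let $-\eta$ be the first negative minimum, attained at $\varepsilon'$ by a set $F$. On the segment ending at $\varepsilon'$, sets of slope $0$ have nonnegative slack. Sets of slope $-1$ have nonnegative slack up to $\varepsilon'-\eta$, where the slack of $F$ is zero. Hence $p_i=\varepsilon'-\eta$, and we may take $F_i=F$.

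All levels and amounts in Algorithm 1 lie in $[0,k]$ and are integer combinations of $k$ and the $p_{tj}$. In Algorithm 2 they lie in $[0,H]$, and step $i$ multiplies their common denominator by at most the denominator of $p_i$. All numbers therefore have polynomial bit length. ∎
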